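# Deciding the Solvability of Additive Inverse Singular Value and Eigenvalue Problems Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding whether a real diagonal matrix can be added to a given rational square matrix so that the sum has prescribed rational singular values. Although there are only finitely many solutions, we show that this problem is complete for the existential theory of the reals. It remains so when the prescribed values are positive and distinct and every solvable instance has a solution with nonsingular Jacobian. Meeting a residual tolerance given in binary is NP-hard. The same construction shows that the additive inverse eigenvalue problem for real symmetric matrices and the multiplicative one for positive definite matrices are ∃ℝ-complete, even with distinct prescribed eigenvalues.

**Keywords.** Inverse problem, singular value, eigenvalue, solvability, existential theory of the reals

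**AMS subject classifications.** 15A29, 15A18, 65F18, 68Q17

## 1 Introduction

Given real $m\times n$ matrices $A_0,\dots,A_n$ with $m\ge n$, consider the family

$$A(\mathbf c)=A_0+\sum_{i=1}^n c_iA_i,\qquad \mathbf c\in\mathbb R^n. \tag{1}$$

The inverse singular value problem (ISVP) asks for a vector $\mathbf c$ at which the singular values $\boldsymbol\sigma(\mathbf c)$ of $A(\mathbf c)$ form a prescribed list $\boldsymbol\sigma^*$. We study its simplest case together with two inverse eigenvalue problems (IEPs).

* *Additive ISVP.* Here $m=n$ and $A(\mathbf c)=A_0+\operatorname{diag}(\mathbf c)$.
* *Additive IEP.* Given a real symmetric $C$, find a real diagonal $\Delta$ such that $C+\Delta$ has prescribed eigenvalues.
* *Multiplicative IEP.* Given a real symmetric positive definite $C$, find a real diagonal $\Delta$ such that $\Delta C$ has prescribed eigenvalues.

The two IEPs go back to Downing and Householder [7] in 1956, and the ISVP to Chu [5]. If complex diagonals are allowed, both IEPs always have a finite, nonempty set of solutions [9]. Over the reals, many necessary conditions and many sufficient conditions are known; see [6, 12]. None of them gives an efficient criterion that is both necessary and sufficient.

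Convergence theorems for numerical methods therefore assume solvability or a condition that implies it. Bai and Xu [1] prove local superlinear convergence of an inexact Newton-type method when the $\sigma_i^*$ are positive and distinct and there is a *regular* solution, that is, one at which the Jacobian $J(\mathbf c)$ of $\boldsymbol\sigma$ is nonsingular. They note that solvability is a difficult matter, and they raise the question of noisy singular values. Recent methods are local [8], or are shown to reach a solution under a nonsingularity assumption at an accumulation point [19].

In this paper, we determine the complexity of the solvability question for rational data. All three problems are ∃ℝ-complete (Theorems 4.6 and 5.1). Thus each is polynomially equivalent to deciding whether an arbitrary system of integer polynomial equations has a real solution. In particular, no solvability criterion can be evaluated in polynomial time unless P = NP. These results hold for distinct prescribed values, and for instances that have either a regular solution or no solution. The hard instances of the ISVP arise from a solved problem by a small increase of one singular value. For the additive ISVP, we also prove that meeting a residual tolerance given in binary is NP-hard (Theorem 4.7).

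Several related problems are known to be hard. IEPs over arbitrary affine spaces can encode induced subgraph isomorphism [4]. Pole placement by static output feedback [10] and the real nonnegative IEP [3] are NP-hard. The closest work is that of Tunçel, Vavasis, and Zhou [18] on writing a matrix as a diagonal matrix plus a semidefinite matrix of low rank. There one eigenvalue of high multiplicity is prescribed and the others are free. We know of no earlier hardness result for any of the three problems above.

The difficulty is that each unknown occupies one diagonal entry and the entire spectrum is prescribed. We use the idea of Miltzow and Schmiermann [15] that a Taylor approximation can replace an exact constraint at a doubly exponentially small scale. Here the spectral equations themselves must produce that scale. We obtain it from a Hessenberg part of a matrix with orthogonal columns, and encode a polynomial system in the second derivatives of other singular values. The choice of generic numbers by repeated squaring in Section 2 follows Koiran [14].

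The paper is organized as follows. Section 2 gives a normal form for quadratic systems. Section 3 constructs the matrix, and Section 4 analyzes the resulting ISVP. Section 5 treats the two IEPs. Section 6 contains concluding remarks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for the coordinate vectors. A zero of a square system is *regular* if the Jacobian there is nonsingular. Rational numbers are written in binary, and running times refer to Turing machines.

## 2 A Normal Form for Quadratic Systems

The class ∃ℝ consists of the decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. The following problem is ∃ℝ-complete [16, 17].

**Problem Q.** *Given integer polynomials $f_1,f_2,\dots$ of degree at most two, decide whether they have a common zero in the closed unit ball.*

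We first record a standard consequence of quantifier elimination.

**Lemma 2.1** *There is an absolute integer $C_0$ with the following property. Let $X\subset\mathbb R^r$ be defined by an existential formula of length $L_0\ge2$ in rational polynomials of degree at most four. Let $K\ge 2^{L_0^{C_0}}$ be an integer and $0<\theta\le2^{-K}$. Then $(\theta,\theta^K,\dots,\theta^{K^{r-1}})$ is not a boundary point of $X$. In particular, if $r=1$ and $X$ has a positive minimum, then this minimum exceeds $2^{-K}$.*

**Proof:** By [2, Theorem 14.16], $X$ is described by sign conditions on nonzero integer polynomials of degree less than $K$, with coefficients of modulus less than $2^K$. One of these polynomials vanishes at any boundary point. The substitution in the statement turns it into a nonzero polynomial in $\theta$ with the same coefficients. By Cauchy's bound, its nonzero roots have modulus greater than $2^{-K}$. □

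Call a square system of rational equations of degree at most two *positive* if it has a regular zero with all coordinates in $(0,1)$. Call it *negative* if it has no real zero.

**Lemma 2.2** *An instance of Problem Q can be transformed in polynomial time into a system that is positive if the answer is yes, and negative otherwise.*

**Proof:** Append one unknown to those of the $f_i$, call the resulting vector $\boldsymbol\xi\in\mathbb R^r$, and put

$$g(\boldsymbol\xi)=\sum_i f_i^2+(\|\boldsymbol\xi\|^2-1)^2 .$$

This function attains its minimum, which is zero exactly when the answer is yes.

Choose a power of two $K\ge4$, with $\log K$ polynomially bounded, such that Lemma 2.1 applies to the range of $g$ and to the set of critical values of $\nabla g$. Put $\theta=4^{-K}$ and $\boldsymbol\theta=(\theta,\theta^K,\dots,\theta^{K^{r-1}})^T$. The set of critical values has empty interior by Sard's theorem, so $\boldsymbol\theta$ is a regular value. Consider the equations

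$$\nabla g(\boldsymbol\xi)=\boldsymbol\theta,\qquad g(\boldsymbol\xi)+z^2=7\theta. \tag{2}$$

If the answer is no, then $\min g>2^{-K}>7\theta$, and (2) has no real solution.

If the answer is yes, let $\boldsymbol\xi$ minimize $g(\boldsymbol\xi)-\boldsymbol\theta^T\boldsymbol\xi$. Comparison with a zero of $g$ gives $g(\boldsymbol\xi)\le2\theta(\|\boldsymbol\xi\|+1)$. Hence $\|\boldsymbol\xi\|<2$ and $g(\boldsymbol\xi)\le6\theta$. Thus (2) has a solution with $0<z<1$. Its Jacobian is block triangular and nonsingular.

Introduce new unknowns for the products $\xi_a\xi_b$ and for the numbers $4^{-2^i}$, $0\le i\le r\log_2K$, together with their defining equations. The system becomes quadratic and remains square. The new equations are triangular in the new unknowns, so regularity is preserved. The solution found above has all coordinates in $(-4,4)$, and the change $v\mapsto(v+4)/8$ completes the proof. □

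**Lemma 2.3** *From a positive or negative system, one can compute in polynomial time rational forms*

$$p_j(\mathbf x)=x_0x_j-\sum_{i=0}^Nw_{ji}x_i^2,\qquad 1\le j\le N, \tag{3}$$

*with the following properties.*

(a) *For some $j$, all of $w_{j1},\dots,w_{jN}$ are positive.*

(b) *In the positive case, the system obtained from (3) by setting $x_0=1$ has a regular zero with positive coordinates.*

(c) *In the negative case, the only common real zero of the forms is $\mathbf x=\mathbf 0$.*

**Proof:** Write the system as $h_a(v_1,\dots,v_{r-1})=0$, $1\le a<r$. Add an unknown $v_r$ and set $v_0=1$. Associate new unknowns $x_a$ with the affine forms $v_a$, $1\le a\le r$, and $x_{ab}$ with the forms $v_a+v_b$, $0\le a<b\le r$. Let $N$ be their number.

The squares of these forms, together with $1$, span all quadratic polynomials in $\mathbf v$. For $1\le a<r$, let $\Phi_a$ be a linear combination of $1$ and the squares of the new unknowns that represents $v_a+h_a$. Put $\Phi_0=1$ and

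$$\Phi_r=\tfrac12(x_{0r}^2-x_r^2-1)+\sum_{a\ge1}x_a^2+\sum_{a<b}x_{ab}^2-4N .$$

This represents $v_r+h_r$, where $h_r$ is the sum of the squares of the $N$ forms minus $4N$. If $v_1,\dots,v_{r-1}\in(0,1)$, then $h_r$ has a root $v_r\in(1,2\sqrt N)$, at which $\partial h_r/\partial v_r\ge2$.

Now take the equations

$$x_a=\Phi_a,\qquad x_{ab}=\Phi_a+\Phi_b. \tag{4}$$

With $x_0=1$, subtraction replaces the second group by $x_{ab}=x_a+x_b$. Eliminating the $x_{ab}$ then leaves $h_1=\dots=h_r=0$. Homogenizing (4) with $x_0$ and renumbering gives (3) and (b). The equation $x_r=\Phi_r$ gives (a), which excludes nontrivial zeros with $x_0=0$. This proves (c). □

## 3 The Construction

In this section, we encode (3) in an orthogonal matrix and a list of singular values. To cover the multiplicative IEP as well, we carry a parameter $\vartheta\in\{0,1\}$. The additive problems need only $\vartheta=0$.

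Let $Q$ be a rational orthogonal $n\times n$ matrix, and let $\eta_1,\dots,\eta_n$ be distinct rational numbers in $(0,1)$, not necessarily sorted. Define

$$\chi_j=(1-\vartheta\eta_j^2)^{-1/2},\qquad \sigma_j=\eta_j\chi_j,\qquad s_j=\sigma_j^2,\qquad\omega_j=\sigma_j\chi_j .$$

Then $s_j$ and $\omega_j$ are rational, $s_j$ increases with $\eta_j$, and $\chi_j^2=1+\vartheta s_j$. Put $B=[b_{ij}]=Q\operatorname{diag}(\sigma_j)$, $D=\operatorname{diag}(\mathbf c)$, and

$$A_\vartheta(\mathbf c)=(I+\vartheta D^2)^{1/2}B+D\operatorname{diag}(\chi_j).$$

For $\vartheta=0$, this is the additive family $B+D$. With $\hat c_j=c_j(1+\vartheta c_j^2)^{1/2}$, the matrix $M(\mathbf c)=A_\vartheta(\mathbf c)^TA_\vartheta(\mathbf c)$ has entries

$$M_{jk}=(s_j+\chi_j^2c_j^2)\delta_{jk}+\chi_jb_{jk}\hat c_j+\chi_kb_{kj}\hat c_k+\vartheta\sum_ib_{ij}b_{ik}c_i^2. \tag{5}$$

The Taylor expansion of its eigenvalue near $s_j$ begins with $s_j+\beta_jc_j+q_j(\mathbf c)$, where $\beta_j=2\chi_jb_{jj}$ and

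$$q_j(\mathbf c)=\chi_j^2c_j^2+\vartheta\sum_kb_{kj}^2c_k^2+\sum_{k\ne j}\frac{(\chi_jb_{jk}c_j+\chi_kb_{kj}c_k)^2}{s_j-s_k}.$$

Writing $\alpha_j$ for the coefficient of $c_j^2$, we get

$$q_j(\mathbf c)=\alpha_jc_j^2+\sum_{k\ne j}\frac{Q_{kj}^2\omega_j^2c_k^2+2Q_{jk}Q_{kj}\omega_j\omega_kc_jc_k}{s_j-s_k}. \tag{6}$$

Since the rows of $Q$ have unit length,

$$\alpha_j=\chi_j^2\sum_{k\ne j}Q_{jk}^2\frac{s_j}{s_j-s_k}\qquad\text{if }Q_{jj}=0. \tag{7}$$

The next lemma allows us to prescribe $\alpha_j$ exactly while keeping the data rational.

**Lemma 3.1** *Given $\eta_j$, a rational number $\alpha$, and a rational tolerance, one can compute in polynomial time four distinct rational numbers $\eta_k\ne\eta_j$, within that tolerance of $\eta_j$, such that $\sum_k s_j/(s_j-s_k)=\alpha$.*

**Proof:** For $\eta_k=\eta_j(1+u_k)/(1-u_k)$, we have

$$\frac{s_j}{s_j-s_k}=\vartheta\eta_j^2+(1-\vartheta\eta_j^2)\Big(\frac12-\frac{u_k+u_k^{-1}}4\Big).$$

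It therefore suffices to solve $\sum_k(u_k+u_k^{-1})=v$, for a given rational $v$, in small distinct rational numbers. If $v=0$, take $\rho(1,-1,2,-2)$ with a small rational $\rho>0$. Otherwise take

$$\frac{\rho(3+\rho)}{2v(1+\rho)(2+\rho)}\,(1,\,-1-\rho,\,2+\rho,\,-2).$$

These four numbers sum to zero, and their reciprocals sum to $v$. □

Our indices will be $1,\dots,\ell$, followed by a set $\mathscr A$ of *active* indices and a set $\mathscr P$ of *passive* indices. All the numbers $\eta_j$ below are chosen distinct and of polynomial bit length.

**Algorithm I: (The Construction)**

*The input consists of the forms (3) and an integer $\ell\ge4$.*

1. *Put $\nu=(N+2)^2$ and $\mu=1/(4\nu^2)$. Create active indices $a_0,\dots,a_N$. Choose their values and $\eta_\ell$ in $(1/8,1/4)$, with $\eta_{a_j}<\eta_{a_0}<\eta_\ell$ for $j\ge1$. For $1\le j\le N$ and $0\le i\le N$, put*
$$\kappa_j=\frac{2\mu^2\omega_{a_0}\omega_{a_j}}{s_{a_j}-s_{a_0}},\qquad d_{ji}=-\kappa_jw_{ji}-\delta_{i0}\frac{\mu^2\omega_{a_j}^2}{s_{a_j}-s_{a_0}}.$$
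*Whenever $i\ne j$ and $d_{ji}\ne0$, create an active index $r=r_{ji}$. Choose $\eta_r\in(0,1/8)$ if $d_{ji}>0$, and $\eta_r\in(1/4,1/2)$ otherwise. Then*
$$\pi_r:=\frac{d_{ji}(s_{a_j}-s_r)}{\mu^2\omega_{a_j}^2}>0 .$$

2. *Form the square matrix $T$ indexed by $\{\ell\}\cup\mathscr A$ that has the entry $\mu$ in the positions*
$$(\ell,\ell),\quad(\ell,a_0),\quad(a_0,a_j),\quad(a_j,a_0),\quad(a_i,r_{ji}),\quad(r_{ji},a_j)\qquad(j\ge1),$$
*and zeros elsewhere.*

3. *Append columns to $T$, obtaining $[T,V]$, as follows. Let $\mathscr P$ index the columns of $V$.*

   (a) *For each pair of rows of $T$, with inner product $\iota$, append a column with entries $\mu$ and $-\iota/\mu$ in these rows and zeros elsewhere.*

   (b) *For each row, append columns supported in that row until its squared length is $9/25$.*

   (c) *For each row, append four columns whose only nonzero entry is $2/5$ in that row.*

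4. *Give values in $(0,1/2)$ to all passive indices except those created in Step 3(c) for active rows. Choose these last values in $(0,1/2)$ by Lemma 3.1, so that the sums (7), formed with the rows of $[T,V]$, are*
$$\alpha_{a_0}=1+\sum_{j\ge1}\frac{\mu^2\omega_{a_j}^2}{s_{a_0}-s_{a_j}},\qquad\alpha_{a_j}=d_{jj},\qquad\alpha_r=-\frac{\mu^2\omega_r^2}{\pi_r(s_r-s_{a_i})}\quad(r=r_{ji}).$$

5. *With $Y=I+T$, form the matrix*
$$U=\begin{bmatrix}T&V\\-V^TY^{-T}Y&I-V^TY^{-T}V\end{bmatrix},$$
*indexed by $\{\ell\}\cup\mathscr A\cup\mathscr P$. Fix a passive row with a nonzero entry in column $\ell$. Rotate it successively with each passive row that has a zero there, using rational plane rotations with angles in $(0,1/(4|\mathscr P|)]$. Call the result $U$ again.*

6. *Define*
$$H_3=\frac1{25}\begin{bmatrix}0&15&20\\15&16&-12\\20&-12&9\end{bmatrix},\qquad H_{j+1}=\operatorname{diag}\Big(I_{j-1},\frac15\begin{bmatrix}3&4\\-4&3\end{bmatrix}\Big)\operatorname{diag}(H_j,1).$$
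*Put $Q=\operatorname{diag}(I_{\ell-1},U)\operatorname{diag}(H_\ell,I)$. Set $\eta_1=3/4$, and choose $\eta_2,\dots,\eta_{\ell-1}$ in $(1/2,3/4)$.*

Notice that $\sigma_1$ is the largest singular value of $B$. Write $\mathscr S=\{2,\dots,\ell\}\cup\mathscr P$.

**Lemma 3.2** *Algorithm I runs in time polynomial in $\ell$ and the length of (3). The matrix $Q$ is orthogonal and has the following properties.*

(a) *$Q_{kk}\ne0$ exactly when $k\in\mathscr S$. For these $k$, also $Q_{k1}\ne0$.*

(b) *If $3\le j\le\ell$ and $i<j<k$, then $Q_{ik}=0$. Moreover, $Q_{13}\ne0$, and $Q_{j,j+1}\ne0$ for $3\le j<\ell$.*

(c) *Active rows vanish in columns $1,\dots,\ell$. Every row has a nonzero entry in some column of $\mathscr S$.*

**Proof:** The order of $T$ is at most $\nu$. After Step 3(a), the rows are orthogonal and have squared length at most $2\nu^3\mu^2<9/25$. A positive rational number $a/b=ab/b^2$ is a sum of polynomially many rational squares: expand $ab$ in binary, and write each power of two as one square or two equal squares. This implements Step 3(b).

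Thus $[T,V]$ has orthonormal rows, and each column of $V$ has norm at most $3/5$. The identities

$$[Y,V][T,V]^T=Y^T,\qquad[Y,V][Y,V]^T=Y+Y^T$$

show that $U$ is orthogonal. Column $\ell$ of $T$ has norm $\mu<1$, so the passive row required in Step 5 exists. Since $\|Y^{-1}\|\le2$, the passive diagonal entries are initially at least $7/25$. The rotations change them by at most $1/4$, and make all passive entries of column $\ell$ nonzero.

By induction, the last row of $H_\ell$ has no zero entry, and row $j$ has support $\{1,\dots,j+1\}$ for $2\le j<\ell$. The first $\ell-1$ rows of $Q$ are those of $H_\ell$, padded with zeros. For $i\ge\ell$, the first $\ell$ entries of row $i$ are $U_{i\ell}$ times the last row of $H_\ell$, and the other entries are those of $U$. This gives (a)–(c). All the rational operations involved take polynomial time. □

For $j\in\mathscr A$, the form $q_j$ depends only on $c_\ell,\dots,c_n$. We now identify these forms on the subspace $\mathbf c_{\mathscr P}=\mathbf 0$.

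**Lemma 3.3** *There are a homogeneous quadratic map $\mathbf F:\mathbb R^{\mathscr A}\to\mathbb R^{\mathscr A}$ and a vector $\boldsymbol\kappa$, both rational and independent of the value of $\ell$, such that*

$$\mathbf q_{\mathscr A}(\mathbf c)=\mathbf F(\mathbf c_{\mathscr A})-c_\ell^2\boldsymbol\kappa\qquad\text{if }\mathbf c_{\mathscr P}=\mathbf 0. \tag{8}$$

*The equation $\mathbf F(\mathbf u)=\boldsymbol\kappa$ has a regular solution in the positive case and no real solution in the negative case.*

**Proof:** Write $x_i=c_{a_i}$. By (6) and Steps 1, 2, and 4,

$$\begin{aligned}
q_r&=\alpha_r(c_r^2-\pi_rx_i^2),&&r=r_{ji},\\
q_{a_j}&=\kappa_jp_j(\mathbf x)+\sum_{r=r_{ji}}\frac{d_{ji}}{\pi_r}(c_r^2-\pi_rx_i^2),&&j\ge1,\\
q_{a_0}&=p_0(\mathbf x)-\kappa_0c_\ell^2,
\end{aligned} \tag{9}$$

where

$$\kappa_0=\frac{\mu^2\omega_{a_0}^2}{s_\ell-s_{a_0}}>0,\qquad p_0(\mathbf x)=x_0^2+\sum_{j\ge1}\frac{\mu^2(\omega_{a_j}x_0+\omega_{a_0}x_j)^2}{s_{a_0}-s_{a_j}}.$$

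The form $p_0$ is positive definite. We obtain (8) with $\boldsymbol\kappa=\kappa_0\mathbf e_{a_0}$. Invertible row operations turn $\mathbf F=\boldsymbol\kappa$ into

$$p_1=\dots=p_N=0,\qquad p_0=\kappa_0,\qquad c_r^2=\pi_rx_i^2 .$$

In the negative case, there is no solution by Lemma 2.3(c). In the positive case, scale the zero from Lemma 2.3(b) so that $p_0=\kappa_0$, and take $c_r=\sqrt{\pi_r}\,x_i\ne0$. In the coordinates $(x_j/x_0)_{j\ge1}$, $x_0$, $(c_r)$, the Jacobian at this point is block triangular with nonsingular diagonal blocks. □

## 4 Solvability Analysis

In this section, we prescribe the singular values

$$\sigma_1^*=(s_1+\tau^2)^{1/2},\qquad\sigma_j^*=\sigma_j\quad(j\ge2), \tag{10}$$

for $A_\vartheta(\mathbf c)$, where $\tau>0$ is small. Put $s_j^*=(\sigma_j^*)^2$.

We must keep track of the sizes of constants. Let $L$ be the total bit length of the input, of $Q$, and of the $\eta_j$. *The constant implied by $O(\cdot)$ is always at most $2^{L^{C_1}}$, with $C_1$ absolute.* For example, the reciprocals of the nonzero entries of $Q$ and of the gaps $|s_j-s_k|$ are $O(1)$.

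We assume that $\tau\le\tau_0:=2^{-L^{C_2}}$ for a sufficiently large absolute integer $C_2$. Each implied constant can then be absorbed by any of the fixed positive powers of $\tau$ used below. The number $\tau_0$ has polynomial bit length.

The first and third lines of (9) give

$$\|\mathbf u\|^2=O(\|\mathbf F(\mathbf u)\|). \tag{11}$$

Finally, let $K\ge1$ be an integer, to be specified later, and suppose that

$$(3/2)^{\ell-4}\ge8K. \tag{12}$$

Put $\gamma=\tau^K$ and $Z_j=\|(c_j,\dots,c_n)\|$.

### 4.1 Preliminary Lemmas

We first show that every solution is close to the origin.

**Lemma 4.1** *If $\|M(\mathbf c)\|\le s_1+2\tau^2$ and $\operatorname{tr}M(\mathbf c)\le\sum_js_j+2\tau^2$, then*

$$\|\mathbf c\|=O(\tau^{1/2}),\qquad\operatorname{tr}M(\mathbf c)=\sum_js_j+O(\tau).$$

**Proof:** Since $b_{11}=0$, the bound on $M_{11}$ gives

$$\chi_1^2c_1^2+\vartheta\sum_kb_{k1}^2c_k^2\le2\tau^2 .$$

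If $\vartheta=1$, Lemma 3.2(a) shows that $\mathbf c_{\mathscr S}=O(\tau)$. If $\vartheta=0$, the $2\times2$ principal minors of the positive semidefinite matrix $(s_1+2\tau^2)I-M$ give

$$(b_{1k}c_1+b_{k1}c_k)^2\le2\tau^2(s_1+2\tau^2),$$

and again $\mathbf c_{\mathscr S}=O(\tau)$. As $b_{kk}=0$ outside $\mathscr S$, equation (5) yields

$$2\tau^2\ge\operatorname{tr}M-\sum_js_j\ge\|\mathbf c\|^2-O(\tau).$$

Both assertions follow. □

Suppose now that $\|\mathbf c\|\le\tau^{1/3}$. Let $M^{(k)}$ be $M$ without its $k$th row and column, and let $\mathbf m_k$ be its $k$th column without the diagonal entry. The matrix $G_k=(s_k^*I-M^{(k)})^{-1}$ exists, and both it and its derivative are $O(1)$. Define

$$\Psi_k(\mathbf c)=M_{kk}-s_k^*+\mathbf m_k^TG_k\mathbf m_k=-\det(G_k)\det(s_k^*I-M). \tag{13}$$

The $s_k^*$ are distinct, so $\mathbf c$ is a solution exactly when $\boldsymbol\Psi(\mathbf c)=\mathbf 0$. At a solution, the vector $\mathbf w$ with $k$th entry $1$ and remaining entries $G_k\mathbf m_k$ is an eigenvector of $M$, and $d\Psi_k=\mathbf w^T(dM)\mathbf w$. Therefore

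$$\nabla\Psi_k(\mathbf c)=2\sigma_k^*\|\mathbf w\|^2\,\nabla\sigma_k(\mathbf c). \tag{14}$$

In particular, a solution is regular exactly when $\boldsymbol\Psi'$ is nonsingular there.

The next lemma is the main point of the construction. The errors in a late equation are controlled by the late unknowns alone.

**Lemma 4.2** *Let $\|\mathbf c\|\le\tau^{1/3}$. If $j\in\{1,3,4,\dots,\ell\}$ and $k>j$, then $q_k$ depends only on $c_j,\dots,c_n$, and*

$$\Psi_k=\beta_kc_k+q_k(\mathbf c)+O(Z_1Z_j^2),\qquad\nabla\Psi_k=\beta_k\mathbf e_k+O(Z_j). \tag{15}$$

*If $k\in\mathscr A$, then*

$$\Psi_k=q_k(\mathbf c)+O(Z_{\ell-1}Z_\ell^2),\qquad\nabla\Psi_k=\nabla q_k(\mathbf c)+O(Z_{\ell-1}Z_\ell). \tag{16}$$

*Finally, $\alpha_1\ge1$ and*

$$\Psi_1=q_1(\mathbf c)-\tau^2+O\big((Z_1+\tau^2)Z_1^2\big),\qquad\nabla\Psi_1=\nabla q_1(\mathbf c)+O\big((Z_1+\tau^2)Z_1\big). \tag{17}$$

**Proof:** By (5), column $k$ of $M$ involves only $c_k$ and those $c_i$ for which $b_{ik}\ne0$. By Lemma 3.2(b), it depends only on $c_j,\dots,c_n$. Hence $\mathbf m_k$ differs from its linear part by $O(Z_j^2)$, and its derivative differs from the derivative at the origin by $O(Z_j)$. Likewise, $M_{kk}$ differs from its Taylor polynomial of degree two by $O(Z_j^3)$, with a gradient error $O(Z_j^2)$. Moreover,

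$$G_k=\operatorname{diag}\big((s_k-s_i)^{-1}\big)_{i\ne k}+O(Z_1).$$

Substitution in (13) and in its derivative gives (15).

Let $k\in\mathscr A$ and take $j=\ell$. Then $\beta_k=0$. By Lemma 3.2(b) and (c), the linear part of $\mathbf m_k$ is supported on the indices $i\ge\ell$. If $Z_{\ell-1}=0$, all columns $i\ge\ell$ of $M$ equal those of $M(\mathbf 0)$, whatever the other unknowns are. The corresponding block of $G_k$ is then exactly $\operatorname{diag}((s_k-s_i)^{-1})$. By the bound on the derivative of $G_k$, the error in this block is $O(Z_{\ell-1})$ in general. This gives (16).

The same expansion gives (17), with the additional error $O(\tau^2)$ in $G_1$. Since $s_1$ is the largest of the $s_j$, equation (7) gives $\alpha_1\ge1$. □

We next show that any sufficiently accurate solution nearly solves $\mathbf F(\mathbf u)=\boldsymbol\kappa$.

**Lemma 4.3** *Let $\zeta=\tau^{3^\ell}$. Suppose that the sorted singular values of $A_\vartheta(\mathbf c)$ differ from the sorted list (10) by at most $\zeta$ in norm. Then $c_\ell\ne0$,*

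$$Z_{j+1}=O(Z_j^2)\quad(3\le j<\ell),\qquad\text{and}\qquad\mathbf F(\mathbf c_{\mathscr A}/c_\ell)=\boldsymbol\kappa+O(\gamma^4).$$

**Proof:** By Lemma 4.1, $Z_1\le\tau^{1/3}$. By (13), $\boldsymbol\Psi(\mathbf c)=O(\zeta)$. Since $\beta_k\ne0$ on $\mathscr S$, equation (15) gives

$$c_k=O(Z_j^2+\zeta)\qquad\text{for }k\in\mathscr S,\ k>j,\ j\in\{1,3,\dots,\ell\}. \tag{18}$$

In particular, $\mathbf c_{\mathscr P}=O(Z_\ell^2+\zeta)$. From (8) and (16), we obtain

$$\mathbf F(\mathbf c_{\mathscr A})=c_\ell^2\boldsymbol\kappa+O(Z_{\ell-1}Z_\ell^2+\zeta). \tag{19}$$

Now (11) gives $Z_\ell^2=O(c_\ell^2+Z_{\ell-1}Z_\ell^2+\zeta)$. Absorbing the middle term, we find

$$Z_\ell=O(|c_\ell|+\zeta^{1/2}). \tag{20}$$

Together with (18), this shows that $Z_{j+1}=O(Z_j^2+\zeta^{1/2})$ for $j\in\{1,3,\dots,\ell-1\}$.

For such $j$, let $k=3$ if $j=1$, and $k=j+1$ otherwise. Suppose that $Z_j^4\ge\zeta$. Then $Z_{j+1}=O(Z_j^2)$, and so $|c_j|\ge Z_j/2$. Equations (6) and (15) give

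$$\beta_kc_k=-\frac{Q_{jk}^2\omega_k^2}{s_k-s_j}\,c_j^2+O(Z_1Z_j^2).$$

Since $Q_{jk}\ne0$, it follows that

$$Z_j^3\le|c_k|\le Z_k\le Z_j^{3/2}. \tag{21}$$

By (17), $\tau^2=O(Z_1^2+\zeta)$, and thus $Z_1\ge\tau^2$. Induction using (21) now gives

$$|c_j|\ge\tau^{2\cdot3^{j-2}}\ge\zeta^{1/4},\qquad3\le j\le\ell,$$

which verifies the hypothesis $Z_j^4\ge\zeta$ at every step. The upper bound in (21), together with (12), gives

$$Z_{\ell-1}\le\tau^{(3/2)^{\ell-4}/2}\le\gamma^4 .$$

Finally, $\zeta\le c_\ell^4$, so $Z_\ell=O(|c_\ell|)$ by (20). Division of (19) by $c_\ell^2$ completes the proof. □

The converse follows from a fixed point argument.

**Lemma 4.4** *Suppose that $\mathbf F(\bar{\mathbf u})=\boldsymbol\kappa$ and $\|\mathbf F'(\bar{\mathbf u})^{-1}\|\le1/\gamma$. Then the problem with data (10) has a regular solution.*

**Proof:** Put $\rho_2=\rho_3=\tau^{3/2}$ and $\rho_{j+1}=\rho_j^{3/2}$ for $j\ge3$. By (12), $\rho_{\ell-1}\le\gamma^4$. Substitute

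$$c_1=\tau y/\sqrt{\alpha_1},\qquad\mathbf c_{\mathscr A}=c_\ell\mathbf u,\qquad\mathbf c_{\mathscr P}=c_\ell\mathbf v,$$

and let $\Omega$ be the compact convex set defined by

$$|y-1|\le\tfrac12,\qquad|c_j|\le\rho_j\ \ (2\le j\le\ell),\qquad\|\mathbf u-\bar{\mathbf u}\|\le\gamma^2,\qquad\|\mathbf v\|\le\rho_{\ell-1}.$$

By (11), $\bar{\mathbf u}=O(1)$. On $\Omega$ we therefore have $Z_1=O(\tau)$, $Z_j=O(\rho_j)$ for $2\le j\le\ell$, and $Z_\ell=O(|c_\ell|)$. By (8) and (16),

$$\boldsymbol\Psi_{\mathscr A}/c_\ell^2=\mathbf F(\mathbf u)-\boldsymbol\kappa+O(\gamma^4).$$

This quotient and $\boldsymbol\Psi_{\mathscr P}/c_\ell$ extend analytically to $c_\ell=0$, because their numerators are analytic and vanish there to the required order. Consider the following continuous map, whose values are estimated by Lemma 4.2:

$$\begin{aligned}
y&\mapsto y-\Psi_1/(2\tau^2)=1-\tfrac12(y-1)^2+O(\tau^{1/2}),\\
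c_j&\mapsto c_j-\Psi_j/\beta_j=O(\tau^2),&&j=2,3,\\
c_j&\mapsto c_j-\Psi_j/\beta_j=O(\rho_{j-1}^2),&&4\le j\le\ell,\\
\mathbf u&\mapsto\mathbf u-\mathbf F'(\bar{\mathbf u})^{-1}\boldsymbol\Psi_{\mathscr A}/c_\ell^2=\bar{\mathbf u}+O(\gamma^3),\\
v_k&\mapsto v_k-\Psi_k/(\beta_kc_\ell)=O(\rho_\ell),&&k\in\mathscr P .
\end{aligned}$$

It sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, which gives a solution $\mathbf c$. By Lemma 4.3, $c_\ell\ne0$.

To prove regularity, suppose that $\boldsymbol\Psi'(\mathbf c)\mathbf d=\mathbf 0$ with $\|\mathbf d\|=1$. Applying (15) with $j=1$ gives $\mathbf d_{\mathscr S}=O(\tau)$. Applying it with $j=\ell-1$ shows that $d_\ell$ and $\mathbf d_{\mathscr P}$ are $O(\gamma^4)$. Divide the active equations by $c_\ell$, and use (8), (16), and $\|\mathbf v\|\le\gamma^4$. We obtain

$$\mathbf F'(\mathbf u)\mathbf d_{\mathscr A}=O(\gamma^4).$$

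Since $\|\mathbf F'(\mathbf u)-\mathbf F'(\bar{\mathbf u})\|=O(\gamma^2)\le\gamma/2$, this implies $\mathbf d_{\mathscr A}=O(\gamma^3)$. Thus $\mathbf d=\pm\mathbf e_1+O(\tau)$. By (17),

$$\nabla\Psi_1^T\mathbf d=\pm2\alpha_1c_1+O(\tau^{3/2}).$$

This is nonzero because $2\alpha_1c_1\ge\tau$, a contradiction. □

### 4.2 Complexity of the Additive ISVP

**Theorem 4.5** *Fix $\vartheta\in\{0,1\}$. From an instance of Problem Q, one can compute $Q$, $\eta_1,\dots,\eta_n$, and $\tau_0$ in polynomial time, such that the following holds for every $\tau\in(0,\tau_0]$. If the answer is yes, the problem for $A_\vartheta$ with data (10) has a regular solution. If the answer is no, it has no real solution.*

**Proof:** Apply Lemmas 2.2 and 2.3, and compute $\mathbf F$ and $\boldsymbol\kappa$. Recall that they do not depend on $\ell$. Consider the sets

$$X_1=\{\|\mathbf F(\mathbf u)-\boldsymbol\kappa\|^2:\mathbf u\in\mathbb R^{\mathscr A}\},$$

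$$X_2=\{\|\mathbf F'(\mathbf u)\mathbf d\|^2:\ \mathbf F(\mathbf u)=\boldsymbol\kappa,\ \|\mathbf d\|=1,\ \mathbf F'(\mathbf u)R=I\text{ for some }R\}.$$

Both have existential definitions of polynomial length and degree at most four. In the negative case, $X_1$ has a positive minimum by (11) and Lemma 3.3. In the positive case, $X_2$ has a positive minimum, because regular solutions exist and are finite in number.

Choose $K$ as in Lemma 2.1 for both sets, with $\log K$ polynomially bounded. The least $\ell$ satisfying (12) is then polynomially bounded. Run Algorithm I with this $\ell$.

Since $\gamma=\tau^K\le2^{-K}$, the hypothesis of Lemma 4.4 holds in the positive case. In the negative case, $\|\mathbf F(\mathbf u)-\boldsymbol\kappa\|\ge\gamma$ for all $\mathbf u$, and Lemma 4.3 excludes a solution. □

**Theorem 4.6** *Solvability of the additive ISVP with rational data is ∃ℝ-complete. It remains ∃ℝ-hard for instances with all of the following properties.*

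i) *The prescribed singular values are positive and distinct.*

ii) *They are the singular values of $A_0$, except that the largest one is increased.*

iii) *There is either a regular solution or no solution.*

**Proof:** Solvability means that there are real $\mathbf c$, $U$, and $V$ with $U^TU=I$, $V^TV=I$, and $U^TA(\mathbf c)V=\operatorname{diag}(\boldsymbol\sigma^*)$. Hence the problem is in ∃ℝ. For hardness, apply Theorem 4.5 with $\vartheta=0$, $A_0=B$, and $\sigma_1^*=\sigma_1+\tau_0^2/2$. Since $\sigma_1=3/4$, this gives $\tau\le\tau_0$. □

The same conclusion follows for the general ISVP (1). Appending zero rows gives hard instances with $m>n$.

Exact solvability may seem a strong demand on a numerical method. The next result concerns approximate solutions.

**Theorem 4.7** *Consider an additive ISVP with rational data and positive distinct $\sigma_i^*$, together with a positive rational $\zeta_0$ given in binary. It is NP-hard to distinguish instances with a regular solution from instances for which*

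$$\|\boldsymbol\sigma(\mathbf c)-\boldsymbol\sigma^*\|>\zeta_0\qquad\text{for all }\mathbf c\in\mathbb R^n,$$

*where both lists are sorted.*

**Proof:** We use the NP-complete partition problem [11]: given positive integers $k_1,\dots,k_r$, decide whether $\sum_ak_av_a=0$ for some signs $v_a$. Consider

$$v_a^2=1\quad(1\le a\le r),\qquad v_{r+1}^2+\Big(\sum_{a=1}^rk_av_a\Big)^2=\frac14. \tag{22}$$

A partition gives a zero with $v_{r+1}=1/2$, at which the Jacobian is diagonal with entries $\pm2$ and $1$. If there is no partition, then at every real point some residual is at least $1/(4\sum_ak_a)$ in modulus. Indeed, if the first $r$ residuals are smaller, then $|\sum_ak_av_a|\ge3/4$, and the last residual exceeds $1/4$.

Apply the change $v\mapsto(v+4)/8$ and Lemma 2.3. Then run Algorithm I with $\vartheta=0$ and $\ell=10$. Condition (12) holds with $K=1$, so $\gamma=\tau$.

In the positive case, the solution $\bar{\mathbf u}$ constructed in Lemmas 2.3 and 3.3 has coordinates that are $O(1)$ together with their reciprocals. The changes of variables, row operations, and diagonal Jacobian blocks in those proofs are therefore $O(1)$, as are their inverses. Hence $\|\mathbf F'(\bar{\mathbf u})^{-1}\|=O(1)\le1/\gamma$, and Lemma 4.4 gives a regular solution.

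In the negative case, suppose that $\|\mathbf F(\mathbf u)-\boldsymbol\kappa\|<\tau$. By (9), both $\|\mathbf x\|$ and its reciprocal are $O(1)$, and $p_j(\mathbf x)=O(\tau)$ for $j\ge1$. Lemma 2.3(a) gives $\|\mathbf x\|^2=O(|x_0|+\tau)$, so $1/x_0=O(1)$. Then $\mathbf x/x_0$ satisfies (4) up to $O(\tau)$. This yields a point satisfying (22) up to $O(\tau)$, which is impossible.

By Lemma 4.3, the singular value residual therefore always exceeds $\tau^{3^{10}}$. Choose $\sigma_1^*$ as in Theorem 4.6 and put $\zeta_0=(\tau^2)^{3^{10}}$. This number is rational and has polynomial bit length. □

**Remark 4.8** *Singular values can be computed to a given accuracy in polynomial time. Hence, unless P = NP, no algorithm reaches the residual $\zeta_0$ in time polynomial in the length of the data and in $\log(1/\zeta_0)$ on all instances that satisfy the assumptions of [1].*

**Remark 4.9** *Regular solutions can be doubly exponentially ill-conditioned. Fix one positive system, take $\vartheta=0$, and let $\ell$ grow. Then $n-\ell$ is constant and the data have bit length polynomial in $n$. By Lemma 4.3, (14), and (15), there is $\Lambda=O(1)$ such that, at every solution, $Z_{j+1}\le\Lambda Z_j^2$ for $3\le j<\ell$, and row $a_0$ of $J$ has norm at most*

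$$\Lambda Z_\ell\le(\Lambda Z_3)^{2^{\ell-3}}\le2^{-2^{\ell-3}}.$$

## 5 Inverse Eigenvalue Problems

In this section, we pass to matrices of order $2n$. Their diagonals contain $n$ further unknowns, and we show that the prescribed spectrum forces these unknowns to vanish.

**Theorem 5.1** *Solvability of the additive IEP and solvability of the multiplicative IEP, with rational data, are ∃ℝ-complete. Both remain ∃ℝ-hard when the prescribed eigenvalues are distinct and there is either a regular solution or no solution. In the multiplicative case, the prescribed eigenvalues may also be required to be positive.*

**Proof:** Both $C+\Delta$ and $\Delta C$ are diagonalizable over the reals. Introducing a diagonalizing matrix and its inverse as unknowns shows membership in ∃ℝ.

For hardness, take the data of Theorem 4.5. Define $\sigma_1^*$ by replacing $\eta_1$ with a slightly larger rational number of polynomial bit length, so that $\tau\le\tau_0$. Put

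$$W=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad E=\operatorname{diag}(\mathbf z,\mathbf z),\quad\mathbf z\in\mathbb R^n .$$

Conjugation by $W$ preserves rationality. In each case we define a symmetric matrix $Y(\mathbf c,\mathbf z)$ and show that every solution satisfies

$$\|\mathbf c\|+\|\mathbf z\|=O(\tau^{1/2}). \tag{23}$$

*The additive case.* Let $\vartheta=0$, and put

$$Y(\mathbf c,\mathbf z)=\begin{bmatrix}0&B+D\\(B+D)^T&0\end{bmatrix}+E,\qquad C=WY(\mathbf 0,\mathbf 0)W .$$

Then $WY(\mathbf c,\mathbf z)W=C+\operatorname{diag}(\mathbf z+\mathbf c,\mathbf z-\mathbf c)$, and every real diagonal arises in this way. Prescribe the eigenvalues $\pm\sigma_j^*$. At a solution,

$$\|B+D\|\le\sigma_1^*,\qquad\operatorname{tr}M(\mathbf c)+\|\mathbf z\|^2=\sum_js_j^* .$$

Lemma 4.1 gives (23).

*The multiplicative case.* Let $\vartheta=1$, and put

$$\Gamma(\mathbf c)=\begin{bmatrix}(I+D^2)^{1/2}&D\\D&(I+D^2)^{1/2}\end{bmatrix},\qquad R=\Gamma(\mathbf c)\operatorname{diag}(Q,I)\,\Gamma(\sigma_1,\dots,\sigma_n),$$

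$$Y(\mathbf c,\mathbf z)=e^{E/2}RR^Te^{E/2},\qquad C=WY(\mathbf 0,\mathbf 0)W .$$

The matrix $C$ is positive definite. It is rational, because the nonzero entries of $\Gamma(\sigma_1,\dots,\sigma_n)^2$ are $1+2s_j$ and $2\omega_j$. Let $\varphi(\sigma)=(\sqrt{1+\sigma^2}+\sigma)^2$, and prescribe the eigenvalues $\varphi(\sigma_j^*)^{\pm1}$. These are rational, since $\varphi(\eta/\sqrt{1-\eta^2})=(1+\eta)/(1-\eta)$.

By the law of inertia, any solution $\Delta$ is positive definite. Every positive diagonal matrix has the form $W\Gamma(\mathbf c)e^E\Gamma(\mathbf c)W$ for a unique pair $(\mathbf c,\mathbf z)$, and then $\Delta C$ is similar to $Y(\mathbf c,\mathbf z)$.

With $S=\operatorname{diag}(I,-I)$, we have $R^TSR=S$, and the upper right block of $R$ is $A_1(\mathbf c)$. The hyperbolic CS decomposition [13] states that such a matrix is $\Gamma(\boldsymbol\sigma(\mathbf c))$ multiplied on both sides by block diagonal orthogonal matrices, where $\boldsymbol\sigma(\mathbf c)$ lists the singular values of that block. Hence $Y(\mathbf c,\mathbf 0)$ has eigenvalues $\varphi(\sigma_j(\mathbf c))^{\pm1}$ and trace $2n+4\operatorname{tr}M(\mathbf c)$.

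Also, $Y(\mathbf c,\mathbf z)^{-1}=SY(\mathbf c,-\mathbf z)S$, and the prescribed spectrum is closed under inversion. At a solution, both $R^Te^ER$ and $R^Te^{-E}R$ therefore have this spectrum. Their average $R^T\cosh(E)R$ dominates $R^TR$. It follows that

$$\|A_1(\mathbf c)\|\le\sigma_1^*,\qquad\operatorname{tr}M(\mathbf c)+\tfrac14\operatorname{tr}\big(R^T(\cosh E-I)R\big)=\sum_js_j^* .$$

Since $\|R^{-1}\|^2\le\varphi(\sigma_1^*)$ and $\cosh z\ge1+z^2/2$, Lemma 4.1 again gives (23).

*Elimination of $\mathbf z$.* In both cases, $Y(\mathbf 0,\mathbf 0)$ has simple eigenvalues, with unit eigenvectors $\mathbf w_j^\pm=(Q\mathbf e_j,\pm\mathbf e_j)/\sqrt2$. On the region (23), let $\lambda_j^\pm(\mathbf c,\mathbf z)$ denote the corresponding eigenvalues in the additive case, and their logarithms in the multiplicative case.

The derivative of $\lambda_j^\pm$ at the origin in the direction $\mathbf z$ is $(\mathbf w_j^\pm)^TE\mathbf w_j^\pm$. The sum $\lambda_j^++\lambda_j^-$ vanishes whenever $\mathbf z=\mathbf 0$, and the second derivatives are $O(1)$. With the stochastic matrix $P=[Q_{ij}^2]$, we obtain

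$$\boldsymbol\lambda^++\boldsymbol\lambda^-=(I+P^T)\mathbf z+O\big((\|\mathbf c\|+\|\mathbf z\|)\|\mathbf z\|\big). \tag{24}$$

We claim that $I+P$ is nonsingular. Suppose that $P\mathbf x=-\mathbf x$ and that $|x_i|$ is maximal. Then $x_k=-x_i$ whenever $P_{ik}>0$. By Lemma 3.2(c), the maximum is also attained at some $k\in\mathscr S$. Since $P_{kk}>0$, we get $x_k=-x_k$, and so $\mathbf x=\mathbf 0$.

The rational matrix $I+P^T$ thus has an inverse that is $O(1)$. At a solution, the left side of (24) is zero, and (23) forces $\mathbf z=\mathbf 0$. The solutions of the IEP therefore correspond exactly to the solutions in Theorem 4.5.

At such a point, the derivative of $\boldsymbol\lambda^++\boldsymbol\lambda^-$ with respect to $\mathbf c$ is zero, and its derivative with respect to $\mathbf z$ is nonsingular. The derivative of $\boldsymbol\lambda^+$ with respect to $\mathbf c$ is a positive diagonal matrix times the Jacobian of the singular values. Hence regularity is preserved. □

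## 6 Concluding Remarks

We have shown that real solvability is ∃ℝ-complete for the additive ISVP and for the additive and multiplicative IEPs, even with distinct prescribed values. Unless NP = ∃ℝ, solvability does not even admit certificates that can be checked in polynomial time.

The construction also bears on the question about noise in [1]. The vector $\mathbf c=\mathbf 0$ solves the unperturbed problem exactly. By Theorem 4.5, deciding whether a solution survives an arbitrarily small increase of one singular value is already ∃ℝ-hard. The Jacobian at $\mathbf 0$ is singular, so this does not conflict with the local theory in [1].

These are worst-case results. They say nothing about typical data, and the tolerance in Theorem 4.7 is exponentially small. It remains open whether hardness persists for an inverse polynomial tolerance, or for a banded matrix $A_0$.
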